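\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Conditional Inference for the Empirical Bayes Normal Mean Problem
with an Unknown Variance Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of many normal means, each accompanied by a chi-squared variance
estimate, when the variances are independent draws from an unknown prior $G$.
Empirical Bayes methods refer each statistic to its null distribution given its
variance estimate. This distribution depends on $G$, so plug-in calibration is
only asymptotic. We determine when calibration can be exact for every $G$.
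First, a conditionally exchangeable calibration variable other than a sign flip
exists if and only if the training variances have at least one more degree of
freedom than the test variance. Second, even with equal degrees of freedom, we
construct a randomized $p$-value that is exactly uniform given the variance
estimate, for every $G$ and every number $n$ of training variances, and that
converges to the $p$-value of an oracle who knows $G$. Third, in that case, at a
fixed level, prior and variance estimate, the power lost to the oracle can be made
$O(n^{-1/3})$. For symmetric alternatives with a regular monotone likelihood
ratio, no exact test has a better rate. The new $p$-values yield finite-sample
false discovery rate control with or without external training data. Finally, we
characterize the limits of exact conditional tests in general mixture models. The
results concern existence and rates; the constants are not tuned for practice.
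\end{abstract}

\section{Introduction}

\subsection{Normal Mean Inference Problem}
Suppose that each of $m$ units yields an effect estimate and a variance estimate,
\[
(X_i,S_i^2)\sim N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu ,
\]
and that we wish to test $H_{i,0}:\mu_i=0$ for each unit. Following Seo and Lim
(2026), we call this the normal mean inference problem (NMIP). When $\nu$ is
small, empirical Bayes methods gain power by treating the variances as draws from
a prior $G$. The natural reference distribution is then the null law of $X_i$
given $S_i^2$ (Cox, 1975). Its density and two-sided $p$-value are
\[
h_G(x\mid s^2)=\E_G\big[\sigma^{-1}\varphi(x/\sigma)\mid S^2=s^2\big],
\qquad
P_G(x,s^2)=\int_{|z|\ge|x|}h_G(z\mid s^2)\,dz ,
\]
where $\varphi$ is the standard normal density. Conditioning avoids favoring a
unit whose variance estimate is small by chance, and it lets the analyst filter or
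weight hypotheses by their variance estimates.

\subsection{Existing Conditional Methods}

\subsubsection{General Procedure}
Existing methods estimate $G$ and substitute the estimate $\hat G$. Smyth (2004)
uses $P_{\hat G}$ with a scaled inverse chi-squared prior, and Ignatiadis and Sen
(2025) use it with the nonparametric maximum likelihood estimator. The COIN
algorithm of Seo and Lim (2026) draws a calibration variable
$\tilde X_i\sim h_{\hat G}(\cdot\mid S_i^2)$, compares it with $X_i$ through an
arbitrary score, and applies a knockoff-type threshold.

\subsubsection{Limitations of the Existing Methods}
With $G$ known, a null $p$-value is uniform given $S_i^2$, and $(X_i,\tilde X_i)$
is exchangeable given $S_i^2$. Substituting $\hat G$ destroys both properties. The
nonparametric guarantees in the papers above are asymptotic, and they assume that
the variances are bounded away from zero and infinity. Seo and Lim identify the
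loss of conditional exchangeability as the obstacle to finite-sample control of
the false discovery rate (FDR) for COIN. This leaves open whether the obstacle
comes from the plug-in step or from the problem itself.

\subsubsection{An Illustrative Example}\label{sec:example}
Fix $S^2=s^2$, and suppose that one training variance $V$ is available. The
conditional null mean of a function $g(X)$ is a ratio of two linear functionals of
$G$, with a denominator $c_G$ that does not depend on $g$. For suitable bounded
$g$, the numerator has a bounded unbiased estimator $g^\dagger(V)$. Given two such
functions $g$ and $\kappa$ and a small constant $c$, reject with probability
\begin{equation}\label{eq:swap}
t+c\,\{g(X)\,\kappa^\dagger(V)-\kappa(X)\,g^\dagger(V)\}.
\end{equation}
Both products have conditional mean $c_G\,\E[g(X)\mid s^2]\,\E[\kappa(X)\mid s^2]$.
The conditional size is therefore exactly $t$, whatever $G$ is. This test is weak.
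Our construction adds up many such terms so that the sum approaches the oracle rule
while remaining a probability.

\subsection{Our Contributions}
\begin{enumerate}[label=(\Roman*)]
\item We settle the existence of exact calibration variables. If the training
variances have at most $\nu$ degrees of freedom, the only ones are $\pm X_i$,
however large the training set is. One further degree of freedom is enough for an
exact construction that approaches the oracle construction (Theorem~\ref{thm:cal}).

\item With equal degrees of freedom, we nevertheless construct a randomized
$p$-value that is exactly uniform given $S_i^2$ and converges to $P_G$
(Theorem~\ref{thm:exact}). No condition is placed on $G$, and the other test units
may serve as the training set. To our knowledge, this is the first exact
conditional pivot for the NMIP that recovers the oracle.

\item We find the price of exactness with equal degrees of freedom. At a fixed
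level, prior and variance estimate, a power loss of order $n^{-1/3}$ is attainable
with $n$ training variances. It is unavoidable for symmetric alternatives with a
regular monotone likelihood ratio, including those of the model of Smyth (2004)
(Theorem~\ref{thm:lower}). The lower bound holds at each such prior, not only in
the worst case.

\item We obtain a version of COIN with finite-sample FDR control conditionally on
all tested variances, when each test has its own block of training variances
(Theorem~\ref{thm:coin}). A feature-splitting method controls the unconditional
FDR without external data (Theorem~\ref{thm:fs}).

\item In general mixture models, we show that unbiased estimability governs what
exact conditional tests can achieve. For a replicate in the normal location model
they have no power (Theorem~\ref{thm:general}). Thus (II) does not follow from
identifiability of the prior.
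\end{enumerate}

\subsection{Related Works}
The closest works are Seo and Lim (2026) and Ignatiadis and Sen (2025). The latter
prove asymptotic conditional uniformity of $P_{\hat G}$. They also give a
Tweedie-type formula for $P_G$, of which Lemma~\ref{lem:ramp} is a close relative.
Ignatiadis and Roquain (2026), building on Barber and Samworth (2025), obtain
finite-sample FDR control with moderated $t$-statistics, together with oracle power
in a sparse regime; see also Ignatiadis, Wang and Ramdas (2026). Those methods
condition on quantities such as $X_i^2+\nu S_i^2$. They allow fixed variances,
which we do not, but they do not address validity given $S_i^2$.

Nontrivial conditional coverage is impossible in distribution-free prediction
(Vovk, 2012; Lei and Wasserman, 2014). Our results show how a latent variable model
with an unrestricted prior can change this. The positive half of
Theorem~\ref{thm:cal} reduces the problem to weighted exchangeability (Tibshirani
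et al., 2019) and then uses a known importance resampling move (see Andrieu, Lee
and Vihola, 2018). Reversible moves were used to build knockoffs by Bates et al.\
(2021).

Conservative conditional tests can be obtained by maximizing $P_G$ over a
confidence set for $G$, as in Berger and Boos (1994). We ask for equality, which
fixes the null law of every function of the pivot and is what exchangeability
requires. In classical terms we study similar tests. Perturbing a trivial test by
an unbiased estimator of zero, as in \eqref{eq:swap}, is an idea from that
literature (Wijsman, 1958; Linnik, 1968).

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:method} gives the
construction and the main theorems. Section~\ref{sec:split} removes the need for
external data, Section~\ref{sec:general} treats other mixture models, and
Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary
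Material.

\section{Problem Settings}\label{sec:setting}
Units are independent and follow the hierarchical model
\begin{equation}\label{eq:model}
\sigma^2\sim G,\qquad
\mu\mid\sigma^2\sim(1-\pi_1)\delta_0+\pi_1f(\cdot\,;\sigma^2),\qquad
X\mid\mu,\sigma^2\sim N(\mu,\sigma^2).
\end{equation}
Here $G$ is any distribution on $(0,\infty)$ and $f$ is any conditional density.
Given $(\mu,\sigma^2)$, the variance estimate is independent of $X$. It has
$\nu\ge1$ degrees of freedom for a test unit, and $\nu'\ge1$ degrees of freedom for
each unit of the training set $\mathcal D_2=\{(X_{j,2},S_{j,2}^2)\}_{j=1}^n$. Both
are integers. The setting of Seo and Lim (2026) is $\nu'=\nu$.

Until Section~\ref{sec:fdr} we consider one test unit $(X,S^2)$ and condition on
$S^2=s^2$. Under $\PP_0^s$, we have $X\sim h_G(\cdot\mid s^2)$, independently of
$\mathcal D_2$. An \emph{alternative} $\PP_1^s$ keeps the posterior of $\sigma^2$
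and the training set, but draws $\mu$ from any law that may depend on $\sigma^2$.
The oracle $p$-value $P=P_G(X,s^2)$ is uniform under $\PP_0^s$. We write $L$ for
its density under $\PP_1^s$.

Procedures may use $(X,s^2,\mathcal D_2)$ and auxiliary randomness. A property is
\emph{exact} if it holds under $\PP_0^s$ for every $s>0$ and every prior in
\eqref{eq:model}. In particular, a test $\phi\in[0,1]$ is exact at level
$t\in(0,1)$ if $\E_0^s\phi=t$ in all these cases.

We use the coordinates
\[
a=\frac\nu2,\qquad a'=\frac{\nu'}2,\qquad Y=\frac{X^2}{\nu s^2},\qquad
V_j=\frac{\nu'S_{j,2}^2}{\nu s^2},\qquad \theta=\frac{\nu s^2}{2\sigma^2},
\]
and regard $G$ as the law of $\theta$. Given $\theta$, the null law $Q_\theta$ of
$Y$ is gamma with shape $1/2$ and rate $\theta$. Given its own $\theta$, each $V_j$
is gamma with shape $a'$ and rate $\theta$. The law of $Y$ under $\PP_0^s$ is
\[
Q_G=\frac1{c_G}\int\lambda(\theta)Q_\theta\,dG(\theta),\qquad
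\lambda(\theta)=\frac{\theta^ae^{-\theta}}{\Gamma(a)},\qquad
c_G=\int\lambda\,dG .
\]
We write $Qg=\int g\,dQ$ and $\bar Q(y)=Q_G(Y>y)$, so that $P=\bar Q(Y)$. The
density $\rho$ of $Q_G$ is decreasing and satisfies
\begin{equation}\label{eq:rho}
c\,y^{-1/2}e^{-Cy}\le\rho(y)\le C\,y^{-1/2}.
\end{equation}
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and
$[x]_0^1=\min\{1,\max\{0,x\}\}$.

\section{Methodology}\label{sec:method}

\subsection{Construction of Calibration Variables}
A calibration variable $\tilde X$ is exact if
$(X,\tilde X)\overset d=(\tilde X,X)$ under $\PP_0^s$ for every $s$ and every
prior. The sign flip $\tilde X=-X$ is exact, but it is tied with $X$ under every
score that is even in $x$.

\begin{theorem}\label{thm:cal}
Let $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu'\le\nu$, every exact calibration variable satisfies
$|\tilde X|=|X|$, $\PP_0^s$-almost surely, for every $s$ and every prior.
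\item If $\nu'\ge\nu+1$, there is an exact calibration variable such that, for
every $s$ and every prior, the law of $(X,\tilde X)$ under $\PP_0^s$ converges in
total variation to that of two independent draws from $h_G(\cdot\mid s^2)$ as
$n\to\infty$.
\end{enumerate}
\end{theorem}

For $\nu'=\nu+1$, the construction in (b) is as follows. Put $V_0=1+Y$ and
\begin{equation}\label{eq:w}
w(v)=(v-1)^{-1/2}v^{1/2-a}\,\I(v>1).
\end{equation}
Draw $J\in\{0,\dots,n\}$ with probabilities proportional to $w(V_j)$. Let
$\tilde X^2=\nu s^2(V_J-1)$, and give $\tilde X$ an independent fair sign. If
$\nu'>\nu+1$, first multiply $V_1,\dots,V_n$ by independent
$\mathrm{Beta}(a+\frac12,a'-a-\frac12)$ variables, which reduces their shape to
$a+\frac12$.

By part (a), neither a better estimator of $G$ nor a better sampler can make the
calibration step of COIN exact. We therefore leave the calibration variable alone
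and perturb the test statistic.

\subsection{Exact Conditional $p$-Value Algorithm}
From now on $\nu'=\nu$. The tuning constants are $b,\beta,\tau\in(0,1]$,
$\gamma\ge1$ and an integer $d\ge1/\beta$, subject to $2b^2\le\tau$. Put
\[
\eta=b^2/\sqrt{\tau\beta},\qquad \varepsilon=50\,\eta\gamma .
\]

\textit{Step 1: Choose Ramps and Their Estimators.}
For $y,r>0$, let $g_{y,r}(x)=[(x-y)/r]_0^1$. Define $g_{y,r}^\dagger(v)=0$ for
$v\le1$, and
\[
g_{y,r}^\dagger(v)=\frac{v^{1-a}}{\pi r\,(v-1)}
\int_y^{y+r}\sqrt{\frac z{v-1-z}}\;\I(z<v-1)\,dz\qquad\text{for }v>1 .
\]
Lemma~\ref{lem:ramp} shows that $\E g^\dagger(V_j)=c_G\,Q_Gg$ for every ramp $g$.
Let $y_l=\tau+(d-l)\beta$ for $1\le l\le d$, and set
\[
g_0=0,\qquad g_l=g_{y_l,\beta}\quad(1\le l\le d),\qquad
g_{d+1}=\kappa=g_{b^2,b^2}.
\]
Then $0=g_0\le g_1\le\dots\le g_{d+1}\le1$.

\textit{Step 2: Summarize the Training Variances.}
Put $r_j=b^2\kappa^\dagger(V_j)/2$ and draw $B_j\sim\mathrm{Bernoulli}(r_j)$
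independently. Define $H_j\in\mathbb R^d$, $A\in\mathbb R^d$ and $N$ by
\[
H_{jl}=\frac{1-B_j}{1-r_j}\cdot\frac{b^2g_l^\dagger(V_j)}2,\qquad
A=\sum_{j=1}^nH_j,\qquad N=\sum_{j=1}^nB_j .
\]
By Lemma~\ref{lem:ramp}, $r_j\le1/2$ and $0\le H_{jl}\le\eta$. With $q_l=Q_Gg_l$
and $M=nb^2c_G/2$,
\begin{equation}\label{eq:means}
\E H_{jl}=Mq_l/n,\qquad \E B_j=Mq_{d+1}/n .
\end{equation}
Thus $A_l/N$ estimates the oracle $p$-value at $Y=y_l$.

\textit{Step 3: Form Smoothed Plug-in Densities.}
Let $\xi$ have density $e^{-|x|}/2$. For $z\in[0,1]$, let $K(\cdot,z)$ be the
density of $z+\beta\xi$ after reflection into $[0,1]$:
\[
K(p,z)=\frac{\cosh(\min\{p,z\}/\beta)\,\cosh((1-\max\{p,z\})/\beta)}
{\beta\sinh(1/\beta)} .
\]
This kernel is symmetric, and $\log K$ is $1/\beta$-Lipschitz in $z$. For a generic
argument $(A,N)$, write
\[
A_0=0,\qquad A_{d+1}=N,\qquad D=N-A_d,\qquad
\Delta=\min_{1\le l\le d+1}(A_l-A_{l-1}).
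\]
If $\Delta>0$, define densities $\psi_1,\dots,\psi_{d+1}$ on $[0,1]$ and a cutoff
$\chi$ by
\begin{align*}
\psi_l(p;A,N)&=\int_0^1K\Big(p,\frac{(1-z)A_{l-1}+zA_l}N\Big)\,dz,\\
\chi(A,N)&=[1-\varepsilon]_0^1\cdot\frac{D^2}{D^2+2A_d}\cdot
\left[\frac{\min\{\Delta-\gamma,\ \gamma^3-A_d\}}\gamma\right]_0^1 .
\end{align*}
If $\Delta\le0$, set $\chi=0$ and $\psi_l=1$. Finally, let
$\Phi_l=\chi\cdot(\psi_l-\psi_{l+1})$ for $1\le l\le d$.

\textit{Step 4: Correct and Draw.}
Return a draw $U$ from the density
\begin{equation}\label{eq:Psi}
\Psi(p)=1+\sum_{l=1}^dg_l(Y)\,\Phi_l(p;A,N)
-\frac{\kappa(Y)}{N+1}\sum_{j=1}^n\sum_{l=1}^dH_{jl}\,\Phi_l(p;A-H_j,N+1),
\quad p\in[0,1].
\end{equation}

\begin{remark}[The Correction Term]
The first sum in \eqref{eq:Psi} moves mass toward the plug-in $p$-value. The last
term has the same expectation for every $G$, by the exchange in \eqref{eq:swap}.
The shift from $N$ to $N+1$ resembles the one in the Poisson formula of Robbins
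(1956). The cutoff keeps $\Psi$ nonnegative, and evaluating it without unit $j$
prevents it from introducing bias.
\end{remark}

\subsection{Exact Validity and Its Price}
For asymptotic statements we use, for $n\ge10$, the tuning
\begin{equation}\label{eq:tuning}
b=n^{-1/3},\quad \beta=n^{-1/6},\quad \gamma=n^{1/8},\quad
d=\big\lceil\sqrt{\log n}/\beta\big\rceil,\quad \tau=\tau_n\in[1/\log n,\,1].
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\nu'=\nu\ge1$, $s>0$, and let $G$ be any distribution on $(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item For every $n\ge1$ and every permitted tuning, $\Psi$ is a probability
density, and $U\sim\mathrm{Unif}(0,1)$ under $\PP_0^s$.
\item Under \eqref{eq:tuning} with $\tau_n\to0$, we have $U-P\to0$ in probability
under $\PP_0^s$ and under every alternative.
\item Under \eqref{eq:tuning}, for every alternative and every
$0<t<\liminf_n\bar Q(\tau_n)$,
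\[
\big|\PP_1^s(U\le t)-\PP_1^s(P\le t)\big|=O\big(n^{-1/3}/\tau_n\big).
\]
\end{enumerate}
\end{theorem}

For given $(G,s,t)$, any small enough constant $\tau$ gives the rate $n^{-1/3}$.
Letting $\tau_n\to0$ arbitrarily slowly covers every $(G,s,t)$ with one procedure.
The next theorem shows that the rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\nu'=\nu$, and fix any prior, $s>0$ and $t\in(0,1)$. There is $c>0$ such that,
for every $n\ge1$, every exact level-$t$ test $\phi$ satisfies
\[
\mathcal L(\phi):=\E_0^s\big[\,|P-t|\cdot|\phi-\I(P\le t)|\,\big]\ge c\,n^{-1/3}.
\]
Consider an alternative under which $X$ is symmetric about zero, $L$ is
nonincreasing, and $L'(t)<0$. Then, for some $c'>0$, every such test satisfies
\[
\PP_1^s(P\le t)-\E_1^s\phi\ge c'\,n^{-1/3}.
\]
\end{theorem}

The conditions on the alternative hold when $G$ is scaled inverse chi-squared and
$\mu\mid\sigma^2\sim N(0,v\sigma^2)$ with $v>0$. In that case the null and
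alternative laws of $X$ are two scalings of one Student distribution.

\begin{remark}[Behavior near $X=0$]
Inequality \eqref{eq:cs} in the proof gives $Q_\theta\bar\phi\to t$ as
$\theta\to\infty$, where $\bar\phi(y)=\E_0^s[\phi\mid Y=y]$. An exact test must
therefore reject with average probability about $t$ when $X$ is very near zero. In
particular, no test that compares $|X|$ with a positive function of
$(s^2,\mathcal D_2)$ is exact. Confining this behavior to a window of width $b$
costs power of order $b$ and creates variance of order $1/(nb^2)$. Balancing the
two gives the cube root.
\end{remark}

\begin{remark}[Confidence Sets]
Given $S^2=s^2$, the variable $X-\mu$ has density $h_G(\cdot\mid s^2)$ whatever the
law of $\mu$. Apply the algorithm to $X-\mu_0$, with the same auxiliary randomness
for all $\mu_0$. Then $\{\mu_0:U>t\}$ has conditional coverage exactly $1-t$. It
need not be a bounded interval.
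\end{remark}

\subsection{Finite-Sample FDR Control}\label{sec:fdr}
Now consider $m$ test units, with null set $\mathcal H_0$. The FDP is the
proportion of rejections that lie in $\mathcal H_0$, and is zero if there are no
rejections. Divide the training set into a pilot set and $m$ disjoint nonempty
blocks. From the pilot set, obtain any estimate $\hat G$ on $(0,\infty)$ and any
score $\hat u(x,s^2)$.

Compute $U_i$ from test unit $i$ and block $i$. Let $\hat X_i$ have the sign of
$X_i$ and solve $P_{\hat G}(\hat X_i,S_i^2)=U_i$. Draw
$\tilde X_i\sim h_{\hat G}(\cdot\mid S_i^2)$ independently, and put
$u_i=\hat u(\hat X_i,S_i^2)$ and $\tilde u_i=\hat u(\tilde X_i,S_i^2)$. Reject the
hypotheses with $u_i<\tilde u_i$ and $u_i\le\hat x$, where $\hat x$ is the largest
observed score $x$ such that
\[
\frac{1+\#\{i:\tilde u_i<u_i,\ \tilde u_i\le x\}}
{1\vee\#\{i:u_i<\tilde u_i,\ u_i\le x\}}\le\alpha .
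\]
If there is no such score, reject nothing. This is COIN with $X_i$ replaced by
$\hat X_i$.

\begin{theorem}\label{thm:coin}
For every prior, estimate $\hat G$, score and block size, this procedure satisfies
\[
\E[\mathrm{FDP}\mid S_1^2,\dots,S_m^2,\mathcal H_0]\le\alpha .
\]
For the Benjamini--Hochberg procedure applied to $U_1,\dots,U_m$, the same
conditional expectation equals $\alpha|\mathcal H_0|/m$.
\end{theorem}

If the blocks grow, $\tau_n\to0$, and $P_{\hat G}$ is pointwise consistent, then
$\hat X_i-X_i\to0$ in probability by Theorem~\ref{thm:exact}(b). This requires many
more training units than tests. The next method does not.

\section{Data Splitting Method}\label{sec:split}

\subsection{Setting without External Training Dataset}
The algorithm uses only the variance estimates of the training units, and these do
not depend on the means. We can therefore train each test unit on the other $m-1$.
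By Theorem~\ref{thm:exact}, each null $U_i$ is then exactly uniform given its own
$S_i^2$. These $p$-values are dependent, so for FDR control we follow the
feature-splitting scheme of Seo and Lim (2026).

\subsection{Feature-Splitting Method}
Partition the units into folds $\mathcal H^{(1)},\mathcal H^{(2)},\mathcal H^{(3)}$
of nearly equal size. For fold $k$, use one of the other folds to compute the
signed $p$-values $Z_i=\sgn(X_i)U_i$. Use the remaining fold to fit any function
$\hat u^{(k)}(z,s^2)$, such as a score minus a threshold. For
$i\in\mathcal H^{(k)}$, put
\[
t_i=\frac12\int_{-1}^1\I\{\hat u^{(k)}(z,S_i^2)\le0\}\,dz,\qquad
E_i=\frac{|\mathcal H^{(k)}|\;\I\{\hat u^{(k)}(Z_i,S_i^2)\le0\}}
{\sum_{j\in\mathcal H^{(k)}}t_j},
\]
with $E_i=0$ if the denominator is zero. Then apply the $e$BH procedure (Wang and
Ramdas, 2022). It rejects the largest set $\mathcal R$ with
$E_i\ge m/(\alpha|\mathcal R|)$ for all $i\in\mathcal R$.

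\begin{theorem}\label{thm:fs}
\begin{enumerate}[label=(\alph*)]
\item For every $m\ge3$ and every prior, $\mathrm{FDR}\le\alpha$.
\item Fix the prior, let $m\to\infty$, and use \eqref{eq:tuning} with $\tau_n\to0$.
Suppose that, for each $k$ and $s$, $\hat u^{(k)}(\cdot,s^2)$ converges in
probability to a nonrandom $u(\cdot,s^2)$, uniformly on compact subsets of
$(-1,1)\setminus\{0\}$. Suppose that $u(\cdot,s^2)$ is continuous there and
vanishes only on a Lebesgue null set. Let
\[
\mathcal R^*=\{i:u(\sgn(X_i)P_G(X_i,S_i^2),S_i^2)\le0\},
\]
and put $\Lambda=\PP(i\in\mathcal R^*)$ and
$\Lambda_0=\PP(i\in\mathcal R^*\mid\mu_i=0)$. If $0<\Lambda_0<\alpha\Lambda$, then
$|\mathcal R\,\triangle\,\mathcal R^*|/m\to0$ in probability.
\end{enumerate}
\end{theorem}

\section{Other Empirical Bayes Models}\label{sec:general}
Let each unit have a latent parameter $\omega$ with an unrestricted prior $\Pi$.
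The observed side information of the test unit has a bounded likelihood
$\lambda(\omega)>0$. Given $\omega$ and the side information, the test statistic
$Y$ has null law $Q_\omega$. A training observation $T$ has law $R_\omega$. Put
\[
c_\Pi=\int\lambda\,d\Pi,\qquad
Q_\Pi=\frac1{c_\Pi}\int\lambda(\omega)Q_\omega\,d\Pi,\qquad
R_\Pi=\int R_\omega\,d\Pi .
\]
A test $\phi(Y,T_1,\dots,T_n)$ is exact at level $t$ if its mean under
$Q_\Pi\otimes R_\Pi^n$ is $t$ for every $\Pi$. At a given $\Pi$, let $\bar\phi(y)$
be its average over the training data. Call a bounded function $g$
\emph{estimable} if there is a bounded $g^\dagger$ such that
\[
R_\omega g^\dagger=\lambda(\omega)\,Q_\omega g\qquad\text{for all }\omega .
\]

\begin{theorem}\label{thm:general}
Fix $\Pi$ and $t\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $Q_\Pi\kappa\ne0$ for some estimable $\kappa$. A function is the
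$L^1(Q_\Pi)$ limit of $\bar\phi_n$, for some sequence of exact level-$t$ tests
$\phi_n$, if and only if it lies in the $L^1(Q_\Pi)$ closure of
\[
\{t+g:\ g\text{ estimable},\ Q_\Pi g=0,\ 0\le t+g\le1\}.
\]
\item Suppose that the side information and $Y$ are independent $N(\omega,1)$ given
$\omega\in\mathbb R$, and that $R_\omega=N(\omega,1)$. Then every exact level-$t$
test has $\bar\phi=t$ almost everywhere.
\end{enumerate}
\end{theorem}

The tests in (a) may be tailored to $\Pi$, but they are exact under all priors. By
(b), a prediction set for a normal replicate with exact conditional coverage $1-t$
contains almost every real number with probability $1-t$, although the prior is
identifiable.

\section{Discussion}\label{sec:disc}
An unknown variance prior rules out exact calibration variables in the setting of
COIN, apart from sign flips. It does not rule out exact conditional inference. The
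oracle $p$-value can be approached by exactly uniform $p$-values, at a cost in power
of order $n^{-1/3}$.

Several limitations should be kept in mind. The $p$-value is randomized, and its
validity uses normality and independent, identically distributed variances. The
power results concern fixed levels and fixed priors, so they do not cover sparse
regimes in which levels of order $1/m$ matter. The lower bound does not apply to
conservative tests. Finally, the constants were chosen to keep the proofs short.
Under \eqref{eq:tuning}, the cutoff vanishes and $U$ is pure noise until $n$ is
extremely large. We report no numerical study, and a practical version of the
correction remains to be developed.

\section*{References}
\begingroup\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
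\emph{Bernoulli} 24.
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate
via knockoffs. \emph{Ann. Statist.} 43.
\item Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with
compound p-values. arXiv:2507.21465.
\item Bates, S., Cand\`es, E., Janson, L. and Wang, W. (2021). Metropolized knockoff
sampling. \emph{J. Amer. Statist. Assoc.} 116.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. \emph{Ann. Statist.} 29.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set
for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Cox, D. R. (1975). A note on partially Bayes inference and the linear model.
\emph{Biometrika} 62.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the
probability of error for two-dimensional signal constellations. \emph{IEEE MILCOM}.
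\item Hardy, G. H. (1933). A theorem concerning Fourier transforms.
\emph{J. London Math. Soc.} 8.
\item Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group
invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.
\item Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing
and compound $\chi^2$ decisions. \emph{Ann. Statist.} 53.
\item Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of
adaptive BH procedures via compound e-values. arXiv:2603.21424.
\item Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for
non-parametric regression. \emph{J. R. Stat. Soc. B} 76.
\item Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}.
American Mathematical Society.
\item Robbins, H. (1956). An empirical Bayes approach to statistics.
\emph{Proc. Third Berkeley Symp.} 1.
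\item Seo, K. and Lim, J. (2026). Conformalized method for empirical Bayes normal mean
inference problem with heteroscedastic variance. arXiv:2604.01629.
\item Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing
differential expression in microarray experiments.
\emph{Stat. Appl. Genet. Mol. Biol.} 3.
\item Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019).
Conformal prediction under covariate shift. \emph{NeurIPS} 32.
\item Vovk, V. (2012). Conditional validity of inductive conformal predictors.
\emph{Proc. Asian Conf. Machine Learning}.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values.
\emph{J. R. Stat. Soc. B} 84.
\item Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests.
\emph{Ann. Math. Statist.} 29.
\end{description}
\endgroup

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Material}\end{center}

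\section{Proofs for Section \ref{sec:method}}

\subsection{Auxiliary Lemmas}
Auxiliary randomness in a test is integrated out throughout this subsection.

\begin{lemma}\label{lem:nec}
In the setting of Section~\ref{sec:general}, let $\phi$ be exact at level $t$, and
fix $\Pi$. Then $g=\bar\phi-t$ is estimable, with an estimator that satisfies
\[
R_\Pi(g^\dagger)^2\le n\,c_\Pi^2\;\E(\hat t-t)^2,\qquad
\text{where }\hat t=\E[\phi\mid T_1,\dots,T_n].
\]
\end{lemma}

\begin{proof}
For a finite measure $\Pi'$, put
\[
F(\Pi')=\int\lambda(\omega_0)\,
(Q_{\omega_0}\otimes R_{\omega_1}\otimes\dots\otimes R_{\omega_n})(\phi-t)
\prod_{j=0}^nd\Pi'(\omega_j).
\]
Exactness and homogeneity give $F\equiv0$. Let $\zeta_j(T_j)$ be the integral of
$\phi-t$ over all arguments except $T_j$, under $Q_\Pi\otimes R_\Pi^n$. The linear
coefficient of the polynomial $x\mapsto F(\Pi+x\delta_\omega)$ is
\[
\lambda(\omega)Q_\omega g+c_\Pi\sum_jR_\omega\zeta_j ,
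\]
and it must vanish. Hence $g^\dagger=-c_\Pi\sum_j\zeta_j$ is a bounded estimator
for $g$. The variables $\zeta_j(T_j)$ are projections of $\hat t-t$ on mutually
orthogonal subspaces, so $\sum_jR_\Pi\zeta_j^2\le\E(\hat t-t)^2$. The
Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:laplace}
In the NMIP, let $\phi$ be exact at level $t$. Fix $s$ and a prior, and put
$g(y)=\E_0^s[\phi\mid Y=y]-t$ and $\hat t=\E_0^s[\phi\mid\mathcal D_2]$. There is a
bounded function $g^\dagger(v)$ such that
$\E g^\dagger(V_1)^2\le nc_G^2\,\E(\hat t-t)^2$ and
\begin{equation}\label{eq:laplace}
\frac{\theta^{a'}}{\Gamma(a')}\int_0^\infty g^\dagger(v)v^{a'-1}e^{-\theta v}\,dv
=\lambda(\theta)\,Q_\theta g\qquad\text{for all }\theta>0 .
\end{equation}
\end{lemma}

\begin{proof}
Under $\PP_0^s$, the sign of $X$ is an independent fair coin, which we treat as
auxiliary randomness. Exactness extends to every joint law of $(\mu,\sigma^2)$ for
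the training units with variance marginal $G$. To see this, replace $\mu$ by $0$
with probability $x$, and otherwise add independent $N(0,x)$ noise to it. The
result is a prior of the form \eqref{eq:model} with the same $G$, and the law of
the data converges in total variation as $x\to0$.

Lemma~\ref{lem:nec} therefore applies with $\omega=(\mu,\theta)$ and
$T_j=(X_{j,2},V_j)$. It gives a bounded $g^\dagger(x,v)$ whose mean is
$\lambda(\theta)Q_\theta g$ for all $(\mu,\theta)$. By completeness of the normal
location family, for each $\theta$ the function $g^\dagger(x,\cdot)$ satisfies the
identity in \eqref{eq:laplace} for almost every $x$. For almost every $x$, it then
does so for all rational $\theta$, and by continuity for all $\theta$. By
uniqueness of Laplace transforms, $g^\dagger(x,v)$ agrees almost everywhere with a
function of $v$ alone.
\end{proof}

\begin{lemma}\label{lem:ramp}
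Let $\nu'=\nu$. Then
$\E[g_{y,r}^\dagger(V_1)\mid\theta]=\lambda(\theta)Q_\theta g_{y,r}$ and
$0\le g_{y,r}^\dagger\le(r\min\{y,1\})^{-1/2}$.
\end{lemma}

\begin{proof}
The formula of Craig (1991) for the normal tail states that
\[
Q_\theta(Y>z)=\frac2\pi\int_0^{\pi/2}e^{-\theta z/\sin^2x}\,dx
=\int_z^\infty\frac{\sqrt z}{\pi u\sqrt{u-z}}\,e^{-\theta u}\,du ,
\]
where the second form follows from the substitution $u=z/\sin^2x$. The density of
$V_1$ at $v=1+u$ is $\lambda(\theta)v^{a-1}e^{-\theta u}$. Since $g_{y,r}$ is the
average of $\I(\cdot>z)$ over $z\in[y,y+r]$, the first claim follows.

For $y\le z<u$, the inequality $a\ge1/2$ gives
$v^{1-a}\sqrt z/u\le\sqrt{(1+u)/u}\le\sqrt{1+1/y}$. Also,
$\int_y^{y+r}(u-z)^{-1/2}\I(z<u)\,dz\le2\sqrt r$. Hence
$g_{y,r}^\dagger\le(2/\pi)\sqrt{(1+1/y)/r}$. The second claim follows because
$2\sqrt2<\pi$.
\end{proof}

\begin{lemma}\label{lem:pos}
For all values of the data, $\int_0^1\Psi(p)\,dp=1$ and
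\[
\Psi(p)\ge\chi(A,N)\sum_{l=1}^{d+1}\{g_l(Y)-g_{l-1}(Y)\}\,\psi_l(p;A,N)\ge0 .
\]
\end{lemma}

\begin{proof}
Each $\Phi_l$ integrates to zero, so $\Psi$ integrates to one. If
$\varepsilon\ge1$, then $\chi=0$ and $\Psi=1$. Assume $\varepsilon<1$, so that
$\eta<1/(50\gamma)$. We suppress $p$. Plain symbols are evaluated at $(A,N)$, and
symbols with a superscript $+$ at $(A,N+1)$. Summation by parts gives
\[
\Psi=\chi\sum_{l=1}^{d+1}(g_l-g_{l-1})(Y)\,\psi_l+1-\kappa(Y)\,(T_1+T_2),
\]
where
\[
T_1=\chi\psi_{d+1}+\frac1{N+1}\sum_{l=1}^dA_l\Phi_l^+,\qquad
T_2=\frac1{N+1}\sum_{j,l}H_{jl}\{\Phi_l(A-H_j,N+1)-\Phi_l^+\}.
\]
It suffices to show that $T_1\le1-\varepsilon$ and $T_2\le\varepsilon$. Since
$\int_0^1K(p,z)\,dz=1$, at any argument with $\Delta>0$ we have
\begin{equation}\label{eq:unit}
\sum_{l=1}^{d+1}(A_l-A_{l-1})\,\psi_l(A,N)=N .
\end{equation}

\emph{The term $T_1$.} Summation by parts and \eqref{eq:unit} at $(A,N+1)$ give
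\[
T_1=\chi\psi_{d+1}+\chi^+(1-\psi_{d+1}^+).
\]
If $\chi=0$, this is at most $\chi^+\le1-\varepsilon$. If $\chi>0$, then $D>1$ and
$\chi\le\chi^+$, because the cutoff is nondecreasing in $N$. Moreover,
\[
\psi_{d+1}-\psi_{d+1}^+
=\frac ND\int_{A_d/N}^1K\,dz-\frac{N+1}{D+1}\int_{A_d/(N+1)}^1K\,dz
\le\frac{A_d}{D(D+1)}\le\frac{2A_d}{(D+1)^2}.
\]
Thus $T_1\le\chi^+\{1+2A_d/(D+1)^2\}\le1-\varepsilon$, by the definition of
$\chi^+$.

\emph{The term $T_2$.} The cube $\mathcal C=A-[0,\eta]^d$ contains $A$ and every
$A-H_j$. If $\chi(\cdot,N+1)$ vanishes on $\mathcal C$, then $T_2=0$. Otherwise,
with $N+1$ as the second argument, some point of $\mathcal C$ has $\Delta>\gamma$
and last coordinate below $\gamma^3$. It follows that
$N+1\ge(d+1)\gamma\ge\gamma/\beta$. It also follows that every point of
$\mathcal C$ has $\Delta\ge\gamma/2$ and last coordinate at most $2\gamma^3$.

Let $A'\in\mathcal C$. The Lipschitz bound on $\log K$ gives
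\[
|\psi_l(A',N+1)-\psi_l^+|\le(e^{\eta/\gamma}-1)\,\psi_l^+
\le(2\eta/\gamma)\,\psi_l^+ .
\]
The last factor of $\chi$ is $2/\gamma$-Lipschitz in the supremum norm. On
$\mathcal C$, the derivative of the middle factor with respect to $A_d$ has
absolute value at most $(1/A_d+2/D)/4\le2/\gamma$. Hence
$|\chi(A',N+1)-\chi^+|\le4\eta/\gamma$, and
\[
|\Phi_l(A',N+1)-\Phi_l^+|\le(6\eta/\gamma)(\psi_l^++\psi_{l+1}^+).
\]
Now $H_{jl}\ge0$ and $\sum_jH_{jl}=A_l\le2\gamma^3$. By \eqref{eq:unit},
$\sum_l\psi_l^+\le2(N+1)/\gamma$. Therefore
\[
|T_2|\le\frac{2\gamma^3}{N+1}\cdot\frac{12\eta}\gamma\cdot\frac{2(N+1)}\gamma
=48\,\eta\gamma\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cal}}
\emph{Part (a).} Put $k=a+\frac12-a'>0$. For any exact test, \eqref{eq:laplace} can
be written as
\[
\int_0^\infty g(y)y^{-1/2}e^{-\theta(1+y)}\,dy
=C\,\theta^{-k}\int_0^\infty g^\dagger(v)v^{a'-1}e^{-\theta v}\,dv .
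\]
Since $\theta^{-k}$ is the Laplace transform of $u^{k-1}/\Gamma(k)$, we obtain
\[
g(y)=C'\sqrt y\int_0^{1+y}(1+y-v)^{k-1}g^\dagger(v)v^{a'-1}\,dv
\qquad\text{for almost every }y>0 .
\]
The right side is continuous in $y>0$. For the part of the integral with $v<1/2$,
this follows from dominated convergence. The remaining part is the convolution of a
locally integrable function with a locally bounded one. Thus, for every exact test,
$g$ agrees almost everywhere with a continuous function.

Let $\tilde X$ be exact, and put $\tilde Y=\tilde X^2/(\nu s^2)$. Take disjoint
compact intervals $E\subset(0,\infty)$ and $F\subset[0,\infty)$, and let
$e(y)=\PP_0^s(\tilde Y\in F\mid Y=y)$. For every interval $E'\subset E$,
exchangeability shows that
\[
\phi=\tfrac12+\tfrac12\I(Y\in E',\tilde Y\in F)-\tfrac12\I(Y\in F,\tilde Y\in E')
\]
is exact at level $1/2$. For this test, $2g=e\,\I_{E'}$ on $E$. Taking $E'=E$, we
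may assume that $e$ is continuous on $E$. If $e(y_*)>0$ at an interior point
$y_*$, then $E'=E\cap(0,y_*]$ produces a jump in $g$, which is a contradiction. So
$\PP_0^s(Y\in E,\tilde Y\in F)=0$. Countably many such rectangles cover
$\{(y,y'):y>0,\ y'\ge0,\ y'\ne y\}$. Hence $\tilde Y=Y$ almost surely.

\emph{Part (b).} After the beta multiplication we may assume $a'=a+\frac12$. Let
$m_G(v)=\int\theta^{a+1/2}e^{-\theta v}\,dG$. The density $f_V$ of $V_1$ is
proportional to $v^{a-1/2}m_G(v)$. The density of $V_0=1+Y$ is proportional to
$(v-1)^{-1/2}m_G(v)$ on $v>1$. It therefore equals $f_0=wf_V/\bar w$, where $w$ is
given by \eqref{eq:w} and $\bar w=\E w(V_1)\in(0,\infty)$.

On $\{J=0\}$, the pair $(V_0,V_J)$ lies on the diagonal. On $\{J\ne0\}$, it has
subdensity
\[
f_0(v)f_0(v')\;\E\left[\frac{n\bar w}{w(v)+w(v')+\sum_{j=2}^nw(V_j)}\right],
\]
which is symmetric. The two signs are independent fair coins, so $(X,\tilde X)$ is
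exchangeable. By the strong law and Fatou's lemma, the expectation has lower limit
at least one for all $v,v'>1$. The positive part of $f_0\otimes f_0$ minus this
subdensity therefore has integral tending to zero, by dominated convergence. This
gives convergence in total variation. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
\emph{Part (a).} By Lemma~\ref{lem:pos}, $\Psi$ is a density. Fix $p$, and put
\[
W_{jl}=\frac{\Phi_l(p;\,A-H_j,\,N-B_j+1)}{N-B_j+1}.
\]
This variable is bounded and depends only on the training units other than $j$. If
$B_j=1$, then $H_j=0$. Also, $\Phi_l(p;A,N)=0$ when $N=0$. Hence
$\Phi_l(p;A,N)=\sum_jB_jW_{jl}$. Conversely, if $H_j\ne0$, then $B_j=0$. So
\eqref{eq:Psi} becomes
\[
\Psi(p)-1=\sum_{j=1}^n\sum_{l=1}^d\{g_l(Y)B_j-\kappa(Y)H_{jl}\}\,W_{jl}.
\]
The term in braces is independent of $W_{jl}$. By \eqref{eq:means}, its mean is
$(M/n)(q_lq_{d+1}-q_{d+1}q_l)=0$. Thus $\E_0^s\Psi(p)=1$ for all $p$, and $U$ is
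uniform.

\emph{A coupling for parts (b) and (c).} Let $n$ be large. Under
\eqref{eq:tuning},
\[
M\asymp1/b=n^{1/3},\qquad \eta=n^{-7/12+o(1)},\qquad \varepsilon=o(b),\qquad
y_1=\sqrt{\log n}+O(1).
\]
By \eqref{eq:rho} and the monotonicity of $\rho$,
\[
q_l-q_{l-1}\ge\beta\rho(y_1+2\beta)\ge\beta n^{-o(1)}\quad(l\le d),\qquad
q_{d+1}-q_d\ge c\sqrt\tau,\qquad 1-q_{d+1}\le Cb .
\]
Let $\mathcal E$ be the event that $|A_l-Mq_l|\le1$ for all $l\le d$ and
$|N-Mq_{d+1}|\le M^{3/4}$. Each $A_l$ is a sum of independent variables in
$[0,\eta]$, with variance at most $\eta M=n^{-1/4+o(1)}$, and $N$ is binomial.
Bernstein's inequality and a union bound give $\PP(\mathcal E^c)=o(b)$. On
$\mathcal E$,
\[
\Delta\ge n^{1/6-o(1)}\ge2\gamma,\qquad A_d\le M+1\le\gamma^3-\gamma,\qquad
D\ge cM\sqrt\tau .
\]
Hence $1-\chi(A,N)\le\varepsilon+2A_d/D^2\le Cb/\tau$ on $\mathcal E$.

By Lemma~\ref{lem:pos}, we can generate $U$ as follows. Draw a label $I$ that
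equals $l\in\{1,\dots,d+1\}$ with probability $g_l(Y)-g_{l-1}(Y)$, and equals $0$
otherwise. Independently, toss a coin with success probability $\chi(A,N)$. If
$I\ne0$ and the coin succeeds, let $U$ be the reflection into $[0,1]$ of
\[
\{(1-\zeta)A_{I-1}+\zeta A_I\}/N+\beta\xi ,
\]
where $\zeta\sim\mathrm{Unif}(0,1)$ and $\xi$ are independent of everything else.
Otherwise, draw $U$ from the normalized remainder of $\Psi$.

Call the outcome \emph{regular} if $I\ne0$, the coin succeeds and $\mathcal E$
holds. Then
\begin{equation}\label{eq:irr}
\PP(\text{not regular}\mid Y)\le\I(Y\le2b^2)+Cb/\tau .
\end{equation}
On a regular outcome, $|A_l/N-q_l|\le C(1+|N-M|)/M$ for $0\le l\le d+1$. So $U$
lies within
\[
\Xi=\beta|\xi|+C(1+|N-M|)/M
\]
of $[q_{I-1},q_I]$. The variable $\Xi$ is independent of $Y$, and $\E\Xi^2\le Cb$.

Put $y_0=\infty$, $y_{d+1}=0$ and
$\mathcal I_l=[\bar Q(y_{l-1}+\beta),\bar Q(y_l)]$. If $I=l\ge1$, then
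$\mathcal I_l$ contains both $P$ and $[q_{l-1},q_l]$. By \eqref{eq:rho}, the lengths
of these intervals satisfy
\begin{equation}\label{eq:len}
|\mathcal I_1|\to0,\qquad
|\mathcal I_l|\le C\beta/\sqrt\tau\quad(2\le l\le d),\qquad
|\mathcal I_{d+1}|\le C\sqrt{\tau+\beta}.
\end{equation}
The posterior mean of $\sigma^{-2}$ is finite, because $\theta\lambda(\theta)$ is
bounded. Under the null and under any alternative, $X$ therefore has a bounded
Lipschitz density. It follows that $\PP(Y\le2b^2)\le Cb$ in both cases. Since $h_G$
is positive, it also follows that $L$ is locally Lipschitz on $(0,1)$.

\emph{Part (b).} By \eqref{eq:irr}, the outcome is regular with probability tending
to one. On a regular outcome, $|U-P|\le\Xi+\max_l|\mathcal I_l|$. This tends to zero
in probability by \eqref{eq:len}.

\emph{Part (c).} For large $n$, the intervals $\mathcal I_1$ and
$\mathcal I_{d+1}$ are at distance at least $c$ from $t$. Suppose that the outcome
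is regular and $\I(U\le t)\ne\I(P\le t)$. If $I\in\{1,d+1\}$, then $\Xi\ge c$.
Otherwise, $|P-t|\le\Xi+C\beta/\sqrt\tau$. In both cases,
\[
|P-t|\le\Xi':=C(\Xi+\beta/\sqrt\tau),\qquad\text{and}\qquad
\E\Xi'^2\le Cb/\tau .
\]
The law of $U$ given $P$ is the same under $\PP_0^s$ and $\PP_1^s$. By part (a),
both tests have size $t$. Hence
\[
\PP_1^s(U\le t)-\PP_1^s(P\le t)
=\E_0^s\big[\{L(P)-L(t)\}\{\I(U\le t)-\I(P\le t)\}\big].
\]
By \eqref{eq:irr} and $|L(P)-L(t)|\le L(P)+L(t)$, outcomes that are not regular
contribute at most $Cb/\tau$ in absolute value. Since $L$ is integrable and
Lipschitz near $t$,
\[
\int_0^1|L(p)-L(t)|\,\I(|p-t|\le x)\,dp\le Cx^2\qquad\text{for all }x>0 .
\]
As $\Xi'$ is independent of $P$, regular outcomes contribute at most
$C\,\E\Xi'^2\le Cb/\tau$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Constants in this proof depend on neither $n$ nor $\phi$. Take $g=\bar\phi-t$,
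$g^\dagger$ and $\hat t$ from Lemma~\ref{lem:laplace}. Since $a'=a$, identity
\eqref{eq:laplace} becomes
\begin{equation}\label{eq:same}
Q_\theta g=\int_0^\infty g^\dagger(v)v^{a-1}e^{-\theta(v-1)}\,dv .
\end{equation}

We first show that $g^\dagger=0$ almost everywhere on $(0,1)$. The function
\[
F(z)=\int_0^1g^\dagger(v)v^{a-1}e^{z(1-v)}\,dv
\]
is entire, of exponential type, and bounded on $\operatorname{Re}z\le0$. It is also
bounded on the positive real axis, by \eqref{eq:same} and the boundedness of $g$
and $g^\dagger$. The Phragm\'en--Lindel\"of principle in the two right quadrants
shows that $F$ is bounded, and hence constant. As $F(z)\to0$ when $z\to-\infty$, we
get $F\equiv0$, which proves the claim.

The marginal density of $V_1$ is at least $cv^{a-1}e^{-Cv}$. Apply the
Cauchy--Schwarz inequality to \eqref{eq:same}. For $\theta$ above a constant
$\theta_0$, we obtain
\begin{equation}\label{eq:cs}
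(Q_\theta g)^2\le C\,\E g^\dagger(V_1)^2
\int_1^\infty v^{a-1}e^{Cv-2\theta(v-1)}\,dv
\le\frac{Cn}\theta\,\E(\hat t-t)^2 .
\end{equation}

Next, condition on the training data, and regard $\phi$, averaged over the sign of
$X$, as a function of $P=p$. If $\hat t\ge t$, then $\int_t^1\phi\,dp\ge\hat t-t$.
Since $\phi\le1$, this implies $\int_t^1(p-t)\phi\,dp\ge(\hat t-t)^2/2$. If
$\hat t<t$, the same argument applies to $1-\phi$ on $(0,t)$. Thus
$\E(\hat t-t)^2\le2\mathcal L(\phi)$, and \eqref{eq:cs} gives
\begin{equation}\label{eq:one}
(Q_\theta\bar\phi-t)^2\le Cn\,\mathcal L(\phi)/\theta .
\end{equation}

Choose $y_*$ with $\bar Q(y_*)=(1+t)/2$. Then
$\int_0^{y_*}\bar\phi\rho\,dy\le2\mathcal L(\phi)/(1-t)$. By \eqref{eq:rho}, the
density of $Q_\theta$ is at most $C\sqrt\theta\,\rho$ on $(0,y_*]$. Increase
$\theta_0$ so that $Q_\theta(Y>y_*)\le t/4$ for $\theta\ge\theta_0$. For such
$\theta$,
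\begin{equation}\label{eq:two}
Q_\theta\bar\phi\le t/4+C_1\sqrt\theta\,\mathcal L(\phi).
\end{equation}

Let $\ell_0=t/(4C_1\sqrt{\theta_0})$. If $\mathcal L(\phi)\ge\ell_0$, the first
claim holds. Otherwise, take $\ell\in(\mathcal L(\phi),\ell_0)$ and set
$\sqrt\theta=t/(4C_1\ell)$. Then \eqref{eq:two} gives $Q_\theta\bar\phi\le t/2$, and
\eqref{eq:one} gives $t^2/4\le Cn\ell^3$. Letting $\ell\downarrow\mathcal L(\phi)$
proves the first claim.

For the second claim, the sign of $X$ is an independent fair coin under both
hypotheses. Both tests have size $t$, so
\[
\PP_1^s(P\le t)-\E_1^s\phi=\E_0^s\big[\{L(P)-L(t)\}\{\I(P\le t)-\phi\}\big].
\]
The two factors have the same sign. The assumptions on $L$ give
$|L(p)-L(t)|\ge c|p-t|$ on $(0,1)$. The right side is therefore at least
$c\,\mathcal L(\phi)$. \qed

\subsection{Proof of Theorem \ref{thm:coin}}
Condition on the pilot set, the tested variances and $\mathcal H_0$. The triples
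$(U_i,\hat X_i,\tilde X_i)$ are then independent across $i$. In \eqref{eq:model},
being null is independent of $\sigma_i^2$, so a null $X_i$ has density
$h_G(\cdot\mid S_i^2)$. By Theorem~\ref{thm:exact}(a), $U_i$ is uniform. It depends
on $X_i$ only through $X_i^2$, so it is independent of the fair sign of $X_i$. Hence,
for a null unit, $\hat X_i$ and $\tilde X_i$ are independent draws from
$h_{\hat G}(\cdot\mid S_i^2)$.

Put $W_i=\sgn(\tilde u_i-u_i)\exp(-\min\{u_i,\tilde u_i\})$. Given all the $|W_i|$
and the non-null signs, the signs of the nonzero null $W_i$ are independent fair
coins. Under this condition, the knockoff+ threshold has FDR at most $\alpha$
(Barber and Cand\`es, 2015), and our rule is that threshold applied to the $W_i$.

The second claim follows because the Benjamini--Hochberg procedure has FDR exactly
$\alpha|\mathcal H_0|/m$ for independent $p$-values that are uniform under the null
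(Benjamini and Yekutieli, 2001). \qed

\section{Proofs for Section \ref{sec:split}}

\subsection{Proof of Theorem \ref{thm:fs}}
\emph{Part (a).} Condition on the fold used to fit $\hat u^{(k)}$, and on the
variance estimates and null indicators in fold $k$. The training fold is
independent of these. By Theorem~\ref{thm:exact}(a), each null $Z_i$ in fold $k$ is
uniform on $(-1,1)$. Its indicator in the definition of $E_i$ thus has conditional
mean $t_i$. Hence
\[
\E\sum_{i\in\mathcal H_0\cap\mathcal H^{(k)}}E_i\le|\mathcal H^{(k)}|.
\]
The definition of $\mathcal R$ gives
$\mathrm{FDP}\le(\alpha/m)\sum_{i\in\mathcal H_0}E_i$. Taking expectations proves
the claim.

\emph{Part (b).} Let $Z_i^*=\sgn(X_i)P_G(X_i,S_i^2)$. Given $S_i^2$, this variable
has a density, so $u(Z_i^*,S_i^2)\ne0$ almost surely. By
Theorem~\ref{thm:exact}(b), $Z_i-Z_i^*\to0$ in probability. Let $\mathcal F$ be the
set of units $i$, over all folds, with $\hat u^{(k)}(Z_i,S_i^2)\le0$. The assumed
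convergence of $\hat u^{(k)}$ gives
$\PP(i\in\mathcal F\triangle\mathcal R^*)\to0$. This probability is the same for
all units in a fold. Thus $|\mathcal F\triangle\mathcal R^*|/m\to0$ and
$|\mathcal F|/m\to\Lambda$ in probability.

Similarly, $t_i-\frac12\int_{-1}^1\I\{u(z,S_i^2)\le0\}\,dz\to0$ in $L^1$. The
average of the $t_i$ in each fold therefore converges in probability to
$\Lambda_0$. So $E_i\to1/\Lambda_0$ uniformly over $i\in\mathcal F$, and $E_i=0$
outside $\mathcal F$. Since $1/\Lambda_0>1/(\alpha\Lambda)$, we have
$\mathcal R=\mathcal F$ with probability tending to one. \qed

\section{Proofs for Section \ref{sec:general}}

\subsection{Proof of Theorem \ref{thm:general}}
\emph{Part (a).} Necessity follows from Lemma~\ref{lem:nec}. For sufficiency, by
shrinking $g$ and using a diagonal argument, it is enough to treat an estimable $g$
with $Q_\Pi g=0$ such that $t$ and $t+g$ lie in $[x,1-x]$ for some $x>0$.

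Rescale $\kappa$ so that $R_\Pi\kappa^\dagger=1$. Put
$W_j=(\kappa^\dagger(T_j),g^\dagger(T_j))$ and $\bar W=n^{-1}\sum_jW_j$. Let
$\chi_0:\mathbb R^2\to[0,1]$ be Lipschitz, equal to one at $(1,0)$, and zero outside
the ball of radius $r$ around that point. Define
\[
\phi_n=t+\frac1n\sum_{j=1}^n\chi_0(\bar W-W_j/n)\,
\{g(Y)\kappa^\dagger(T_j)-\kappa(Y)g^\dagger(T_j)\}.
\]
Under every prior, the term in braces has mean zero and is independent of the factor
before it. So $\phi_n$ has mean $t$. Uniformly in the data,
\[
|\phi_n-t-\chi_0(\bar W)g(Y)|\le(\|g\|_\infty+\|\kappa\|_\infty)\,r+O(1/n).
\]
Thus $0\le\phi_n\le1$ for a small fixed $r$ and all large $n$. For the remaining
$n$, use the constant test. Under $\Pi$, we have $\bar W\to(1,0)$ almost surely.
Hence $\phi_n\to t+g(Y)$, and dominated convergence gives the claim.

\emph{Part (b).} By translation, assume that the side information equals zero. By
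Lemma~\ref{lem:nec}, $g=\bar\phi-t$ satisfies
\[
\varphi(\omega)\,(g*\varphi)(\omega)=(g^\dagger*\varphi)(\omega),
\]
with $g$ and $g^\dagger$ bounded. Both sides extend to entire functions. At
$z=x+iy$, both convolutions are bounded by $Ce^{y^2/2}$, and
$|\varphi(z)|=(2\pi)^{-1/2}e^{(y^2-x^2)/2}$. So $F=g*\varphi$ satisfies
\[
|F(z)|\le C\exp(\min\{x^2,y^2\}/2).
\]

We finish with the argument behind the uncertainty principle of Hardy (1933). For
small $r>0$, consider $F(z)e^{irz^2}$ in the first quadrant. Its modulus is
$|F(z)|e^{-2rxy}$, which is at most $C$ where $y\le4rx$ or $x\le4ry$. The remaining
sector has opening less than $\pi/2$, and the function has order at most two. The
Phragm\'en--Lindel\"of principle gives the bound $C$ in that sector too. Letting
$r\to0$ shows that $F$ is bounded in the first quadrant, and the other quadrants are
treated in the same way. Hence $F$ is constant, so $g$ is constant almost
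everywhere. Since $Q_\Pi g=0$, that constant is zero. \qed

\end{document}
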